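# Where on the Storage-Bandwidth Curve Does Helper Selection Beat Blind Repair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a functional-repair regenerating code, any $k$ of $n$ nodes recover the file, and a newcomer downloads $\beta$ from each of $d$ helpers and stores $\alpha$. Ahmad and Wang determined the values $(n,k,d)$ for which choosing the helpers beats blind repair at *some* point of the storage-bandwidth curve. This paper determines at *which* points it does so. For $k\le d+1$ and $d\le n-2$, helper selection is beneficial if and only if
$$\min(\alpha/\beta,\,d)>\theta:=d-k+1+\left\lfloor\frac{n-k}{n-d-1}\right\rfloor,$$
and the optimal file size is found exactly when $\min(\alpha/\beta,d)\le\theta+1$. The beneficial points are identified for all other $(n,k,d)$ as well.

The threshold is attained by a history-dependent rule, termed *seniority repair*. With fixed helper sets the threshold is $\theta$ or $\theta+1$, and an extremal problem on multigraphs decides which. As $n\to\infty$, a fraction $(12-\pi^2)/18\approx11.8\%$ of the pairs $k\le d<n$ have points at which blind repair can be beaten, but not with fixed helper sets. The threshold $\theta$ extends to networks with $r$ temporarily unavailable nodes. This leads to a complete classification of the values $(n,k,d,r)$ for which helper selection is ever beneficial.

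## I. Introduction

A distributed storage system must replace its failed nodes, and it pays for this in storage and in repair traffic. Dimakis et al. [1] found the tradeoff between the two costs when a newcomer must be able to use any $d$ surviving nodes as helpers. This is called *blind repair* (BR). Ahmad and Wang [2] asked whether a newcomer that chooses its helpers can do better. They showed that it can exactly when $k>\lceil n/(n-d)\rceil$, apart from one exceptional case with $d=1$.

Their criterion says that the optimal curve and the blind curve differ somewhere, and the difference is exhibited at the minimum-bandwidth point. A system, however, operates at one point of the curve, often with much less storage. This raises two questions. At which points of the curve is it worth choosing the helpers? And at those points, is it enough to fix the helpers once and for all?

To illustrate, take $(n,k,d)=(7,4,4)$ and $(\alpha,\beta)=(3,1)$. Blind repair protects $3+3+2+1=9$ packets. The bottleneck consists of four nodes $w,x,y,z$, created in this order, such that $y$ was helped by $w,x$ and $z$ was helped by $w,x,y$. We will see that every assignment of fixed helper sets allows this pattern.

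Now give each node one of two labels. At a repair, set aside the oldest of the six survivors. Three of the other five have the same label. The newcomer contacts these three and the oldest survivor, and takes the opposite label. Each node then differs in label from all its helpers except possibly the oldest one. In the pattern above, $x,y,z$ would need three different labels, so the pattern never occurs. The system protects 10 packets, which turns out to be optimal.

This paper shows that a rule of this kind reaches the exact boundary of the beneficial region whenever $k\le d+1$. The boundary has a closed form, and the rule is optimal for one further unit of $\alpha/\beta$ beyond it. We then characterize the boundary for fixed helper sets, which is strictly worse for a positive fraction of all parameters. Finally, we treat $k\ge d+2$, and we settle the classification problem for unavailable nodes that was left open in [4].

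## II. Problem Statement

### A. Dynamic and Stationary Helper Selection

The network has $n$ positions, called *indices*. A *node* occupies an index from its creation until it fails, and is *active* during that time. Nodes are ordered by age. The $n$ initial nodes are the oldest and are ordered among themselves by index.

One node fails at a time. During its repair, up to $r$ other nodes may be unavailable, as in [4]. The newcomer downloads $\beta>0$ from each of $d$ available nodes and stores $\alpha>0$. Repair is functional, and any $k$ active nodes must recover the file. The model of [2] is the case $r=0$. We assume
$$1\le k\le n-1,\qquad d\ge1,\qquad \sigma:=n-r-d\ge1.$$
The case $k=n$ is equivalent to $k=n-1$, since a newcomer adds nothing to the $n-1$ survivors.

A *dynamic* scheme chooses the helpers as an arbitrary function of the failures and unavailabilities so far. For $r=0$, a *stationary* scheme gives each index $v$ a fixed set $D_v$ of $d$ other indices as its helpers.

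### B. Information Flow Graphs and the Existing Results

Each history defines an information flow graph (IFG) [1]. A node $x$ is represented by an edge $x_{\rm in}\to x_{\rm out}$ of capacity $\alpha$. If $x$ helps $y$, there is an edge $x_{\rm out}\to y_{\rm in}$ of capacity $\beta$. Edges of infinite capacity join the source $s$ to the initial nodes, and join $k$ active nodes to a data collector $t$. For a scheme $A$, put
$$C(A)=\min_G\min_t\operatorname{mincut}_G(s,t),\qquad C^*=\max_A C(A),$$
where $G$ ranges over the IFGs that $A$ can produce. No code using $A$ protects a file larger than $C(A)$ [11]. Section VI shows that linear codes attain $C(A)$ when $\alpha,\beta$ are integers.

Let $f(z)=\min(\alpha,(d-z)^+\beta)$. By [1], the minimum over all IFGs is
$$C_{\rm BR}=\sum_{i=1}^k f(i-1).\tag{1}$$
Thus $C(A)\ge C_{\rm BR}$ for every $A$. We say that $A$ *beats BR* at $(\alpha,\beta)$ if the inequality is strict. When $\sigma=1$, unavailability can force any helper set, so no scheme beats BR.

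### C. Locating a Point on the Curve

We describe an operating point by
$$a=\min(\alpha/\beta,d),\qquad p=d+1-\lceil a\rceil,\qquad m=k-p,\qquad \varepsilon=a+1-\lceil a\rceil .$$
Here $1\le p\le d$ and $0<\varepsilon\le1$. The terms of (1) with $i\le p$ equal $a\beta$, and the later terms are smaller. For $k\le d$, the corners of the blind curve are the integers $a=d-k+1,\dots,d$. They run from the minimum-storage (MSR) point to the minimum-bandwidth (MBR) point.

### D. Comparison to Earlier Work

El Rouayheb and Ramchandran [6] observed that designated helpers can beat BR at the MBR point. Hollmann [5] bounded the file size under dynamic selection for $k=n-1$. Table I lists the results closest to this paper.

**Table I. Results on when BR can be beaten.**

| | Ahmad and Wang [2]–[4] | This paper |
|---|---|---|
| At some $(\alpha,\beta)$, $r=0$ | Complete answer | Recovered as a consequence |
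| At a given $(\alpha,\beta)$, $r=0$ | Curves of family schemes, optimal in special cases | Complete answer |
| At some $(\alpha,\beta)$, $r>0$ | A necessary and a sufficient condition, with a gap | Complete answer |
| Dynamic beats BR, stationary does not | $(n,k,d,r)=(5,3,2,1)$ and $(5,4,2,1)$ | Exact criterion for $r=0$ |

Several ideas are borrowed. Avoiding helpers from one's own family is the principle of the *family repair* (FR) scheme of [2], and our converse extends the greedy argument of [2, Lemma 1]. Gao and Shum [10] also select helpers by age. They use the $d$ youngest survivors, which gives access-optimal codes of file size exactly $C_{\rm BR}$. The multigraph problem in Section IV-C, and the idea of reducing a system of overlapping sets to it, appear in Khabbazian's work [8] on the distance of locally recoverable codes.

## III. Preview of the Results

In the first four examples $r=0$.

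*Result 1:* For $(n,k,d)=(14,10,12)$, the blind curve has ten corners, $a=3,\dots,12$. No scheme improves it for $a\le7$, and every point with $a>7$ can be improved. At $a=8$ the optimal file size is $66\beta$, against $65\beta$ for BR.

*Result 2:* For $(n,k,d)=(9,5,5)$ and $\alpha=3\beta$, both BR and FR give $12\beta$. A stationary scheme with overlapping families attains the optimum $13\beta$.

*Result 3:* For $(n,k,d)=(7,4,4)$ and $\alpha=3\beta$, every stationary scheme gives $9\beta$, while the optimum is $10\beta$.

*Result 4:* For large $n$, about $11.8\%$ of the pairs $k\le d<n$ have a point at which, as in Result 3, only non-stationary schemes beat BR.

*Result 5:* Among the tuples with $r\le1$ and $d\le5$, reference [4] leaves $(n,k,d,r)=(7,3,3,1)$, $(9,3,4,1)$, $(7,4,4,1)$ and $(11,3,5,1)$ undecided. BR can be beaten in all four.

## IV. The Main Results

### A. Where Is It Beneficial to Choose the Helpers?

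For $\sigma\ge2$ and $k\le d+1$, define
$$\ell=\left\lfloor\frac{n-r-k}{\sigma-1}\right\rfloor\ge1,\qquad \theta=d-k+1+\ell .$$

**Proposition 1.** *Let $r\ge0$, $\sigma\ge2$ and $k\le d+1$. Some scheme beats BR at $(\alpha,\beta)$ if and only if $a>\theta$. Moreover,*
$$C^*=C_{\rm BR}+(a-\theta)^+\beta\qquad\text{whenever } a\le\theta+1,\tag{2}$$
*and a single scheme attains (2) at all these points.*

The proof is in Section V-C.

For $k\le d$ and $\theta<d$, the optimal curve therefore follows the blind curve for exactly $\ell$ segments from the MSR point and then leaves it for good. Since $m-\ell=\lceil a\rceil-\theta$, the condition can be written in three ways:
$$a>\theta\iff m>\ell\iff p+m\sigma>n-r.\tag{3}$$
A beneficial point exists exactly when $\theta<d$, and
$$\theta<d\iff (k-1)\sigma\ge n-r\iff k>\left\lceil\frac{n-r}{\sigma}\right\rceil.\tag{4}$$
For $r=0$ this is the condition of [2].

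*Remark 1.* If $(k-2)\sigma\le n-r-2$, then $\theta+1\ge d$ and (2) gives the entire optimal curve. Proposition 6 of [2] treats the case $r=0$, $\sigma=2$, $k=n/2+1$.

### B. The Seniority Repair Scheme

The scheme depends on $(\alpha,\beta)$ only through $p$. It uses
$$\chi=\left\lfloor\frac{n-r-p}{\sigma}\right\rfloor+1$$
*labels*. Every node keeps one label for life, and the initial labels are arbitrary. At a repair, take any $n-r-1$ available nodes and proceed as follows.

1. Call the $p-1$ oldest of them *seniors*, and the other $n-r-p$ *juniors*.
2. Give the newcomer a label, among all $\chi$, that is carried by the fewest juniors.
3. Contact all the seniors, and any $d-p+1$ juniors whose labels differ from the newcomer's.

Since $n-r-p<\chi\sigma$, at most $\sigma-1$ juniors carry the chosen label. At least $n-r-p-(\sigma-1)=d-p+1$ juniors remain, so Step 3 is always possible.

The labels play the role of the families in [2], but a newcomer need not rejoin the family of the node it replaces. The scheme remembers only the labels and the age order of the active nodes.

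**Proposition 2.** *Let $\sigma\ge2$, $k\le d+1$ and $a>\theta$. Then $m\ge\chi$, and the seniority repair scheme $S$ satisfies*
$$C(S)\ge C_{\rm BR}+(m-\chi+\varepsilon)\beta .$$

The proof is in Section V-B.

### C. When Are Fixed Helper Sets Enough?

In this subsection $r=0$, so $\sigma=n-d$. Put
$$N=\lceil n/\sigma\rceil,\qquad E=N\sigma-n,\qquad \Delta=(\ell+1)(\sigma-1)-(n-k).$$
Then $N\ge2$, $0\le E\le\sigma-1$ and $1\le\Delta\le\sigma-1$.

Let $\mu(N,E,j)$ be the least integer $h$ for which some loopless multigraph with $N$ vertices and $E$ edges has at most $h$ edges inside every set of at most $j$ vertices.

Any loopless multigraph $H$ with $N$ vertices and $E$ edges defines an *overlapping family scheme*. Create one index for each edge, and $\sigma-\deg(j)$ private indices for each vertex $j$. This makes $E+N\sigma-2E=n$ indices. Family $j$ consists of the private indices of $j$ and the edges at $j$, so it has size $\sigma$. Each index selects one family containing it and uses the $d$ indices outside that family as helpers.

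The FR scheme is the case in which all $E$ edges are parallel and select the same family. Result 2 uses a triangle instead, with families $\{1,2,3,4\}$, $\{4,5,6,7\}$ and $\{7,8,9,1\}$.

**Proposition 3.** *Let $r=0$, $\sigma\ge2$ and $k\le d+1$. Some stationary scheme beats BR at $(\alpha,\beta)$ if and only if $a>\theta_{\rm st}$, where*
$$\theta_{\rm st}=\begin{cases}\theta,&\text{if }\mu(N,E,\ell+1)<\Delta,\\ \theta+1,&\text{otherwise.}\end{cases}$$
*In the first case an overlapping family scheme attains (2).*

The proof is in Section V-D.

The same extremal problem governs a different class of codes. For $n>K\ge\lambda\ge1$, call a linear $[n,K]$ code with all-symbol locality $\lambda$ *optimal* if its distance meets the bound $n-K-\lceil K/\lambda\rceil+2$ of [7]. Put $n_1=\lceil n/(\lambda+1)\rceil$ and $k_1=\lceil K/\lambda\rceil$. By [8, Theorem 1], an optimal code exists over some finite field if and only if there is a loopless multigraph with $n_1$ vertices and $n_1(\lambda+1)-n$ edges in which no $k_1$ vertices span more than $k_1\lambda-K$ edges.

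**Corollary 1.** *Under the hypotheses of Proposition 3, suppose $\theta<d$. Then $\theta_{\rm st}=\theta$ if and only if an optimal linear code of length $n$, dimension $n-k+1$ and locality $n-d-1$ exists over some finite field.*

*Proof.* Take $K=n-k+1$ and $\lambda=\sigma-1$. Then $n_1=N$, $k_1=\ell+1$ and $k_1\lambda-K=\Delta-1$, so the two conditions coincide when $\ell+1\le N$. When $\ell+1>N$ both hold, because $\theta<d$ gives $k\ge\ell+2$ and hence $\Delta>(\ell+1)\sigma-n>E$. ∎

Reference [8] relates this multigraph problem to the maximum size of graphs of given girth. A formula for $\theta_{\rm st}$ as simple as the one for $\theta$ should therefore not be expected. We can still count how often the two differ.

Say that a scheme has a *finite window* if, for some $T$, the helper indices at every repair after the first $T$ are a fixed function of the failed index and the $T$ preceding failed indices. The value $T$ may depend on all the parameters.

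**Proposition 4.** *Let $r=0$. Among the pairs $1\le k\le d\le n-1$, consider those having a point $(\alpha,\beta)$ at which some dynamic scheme beats BR but no stationary scheme does. As $n\to\infty$, their fraction tends to*
$$\frac{12-\pi^2}{18}=0.1183\ldots$$
*The limit is the same if "stationary" is replaced by "finite-window".*

The proof is in Appendix A.

### D. The Remaining Parameter Values

**Proposition 5.** *Let $r=0$ and $d+2\le k\le n-1$. If $d=1$, $k=3$ and $n$ is odd, no scheme beats BR. Otherwise, at every $(\alpha,\beta)$ some stationary scheme beats BR.*

The case $d=1$ of this statement is already in [2]. Together with Proposition 1 and the trivial case $\sigma=1$, it decides whether BR can be beaten for every $(n,k,d,\alpha,\beta)$ with $r=0$.

For general $r$, the necessary condition $k>\lceil(n-r)/\sigma\rceil$ and the sufficient condition $\min(d+1,k)>\lceil n/\sigma\rceil$ are given in [4, Proposition 3]. The next result closes the gap.

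**Proposition 6.** *Let $r\ge0$. Some scheme beats BR at some $(\alpha,\beta)$ if and only if one of the following holds:*

*(i) $d\ge2$, $\sigma\ge2$ and $k>\lceil(n-r)/\sigma\rceil$;*

*(ii) $d=1$ and $n$ is a sum of integers from the interval $[r+2,\,k-1]$.*

Both propositions are proved in Appendix B.

## V. Some Major Proofs

### A. Two Lemmas on Cuts

For nodes $x_1,\dots,x_k$ listed from oldest to youngest, let $z_i$ be the number of helpers of $x_i$ in the list. Thus $z_i\le i-1$. The first lemma is the cut analysis of [1], [2] in the form we need.

**Lemma 1.**

*(a) If $x_1,\dots,x_k$ are active and not initial, their data collector has min-cut at most $\sum_i f(z_i)$.*

*(b) For any IFG and data collector, there are nodes $x_1,\dots,x_k$, not necessarily active, such that the min-cut is at least $\sum_i f(z_i)$.*

*(c) For a stationary scheme,*
$$C(A)=\min\sum_{i=1}^k f\big(|D_{v_i}\cap\{v_1,\dots,v_{i-1}\}|\big),$$
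*where the minimum is over all sequences of $k$ distinct indices.*

*Proof.* (a) Put on the sink side the collector, the $k$ output vertices, and the input vertex of each $x_i$ with $(d-z_i)\beta<\alpha$. This cut has value $\sum_i f(z_i)$.

(b) Fix a minimum cut, and let $X$ be the set of nodes whose output vertex is on the sink side. It contains the collector's $k$ nodes. Consider $x\in X$ with $z$ helpers in $X$. If $x_{\rm in}$ is on the source side, an edge of capacity $\alpha$ is cut. Otherwise $x$ is not initial, and $d-z$ edges of capacity $\beta$ into $x_{\rm in}$ are cut. So $x$ contributes at least $f(z)$, and different nodes contribute different edges. Now take the $k$ oldest nodes of $X$. All their helpers in $X$ belong to this list.

(c) Failing $v_1,\dots,v_k$ in order and applying (a) gives "$\le$". For "$\ge$", keep the oldest node of each index occurring in $X$. Let $x_1,\dots,x_k$ be the $k$ oldest nodes kept, with indices $v_1,\dots,v_k$. The helpers of $x_i$ in $X$ have distinct indices, all in $D_{v_i}\cap\{v_1,\dots,v_{i-1}\}$. Sum the contributions as in (b). ∎

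Call position $i$ *deficient* if $i>p$ and $z_i\le i-2$.

**Lemma 2.** *Let $k\le d+1$, and let $z_1,\dots,z_k$ be integers with $0\le z_i\le i-1$. If no position is deficient, then $\sum_i f(z_i)=C_{\rm BR}$. If $h\ge1$ positions are deficient, then*
$$\sum_i f(z_i)\ge C_{\rm BR}+(h-1+\varepsilon)\beta,$$
*with equality when $p+1$ is the only deficient position.*

*Proof.* We have $f(z)=a\beta=(d-p+\varepsilon)\beta$ for $z\le p-1$, and $f(z)=(d-z)\beta$ for $p\le z\le d$. Hence $f(z_i)-f(i-1)$ is zero at a position that is not deficient. At a deficient position it equals $\varepsilon\beta$ if $i=p+1$, and is at least $\beta$ if $i\ge p+2$. ∎

### B. Proof of Proposition 2

By (3), $m\sigma>n-r-p$, so $m\ge\chi$. The seniors of a newcomer are its $p-1$ oldest helpers. Every IFG of the scheme therefore has the following property:

> If $x$ helps $y$, and $y$ has at least $p-1$ helpers older than $x$, then $x$ and $y$ have different labels.

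Take any list $x_1,\dots,x_k$ and a position $i>p$ that is not deficient. All of $x_1,\dots,x_{i-1}$ help $x_i$. By the property, the label of $x_i$ differs from those of $x_p,\dots,x_{i-1}$.

Thus $x_p$ and the nodes at the non-deficient positions after $p$ have pairwise different labels. At most $\chi-1$ of the $m$ positions after $p$ can be non-deficient, so at least $m-\chi+1$ are deficient. Lemmas 1(b) and 2 finish the proof. ∎

### C. Proof of Proposition 1

Fix any scheme $A$ and a set $U$ of $r$ indices. Fail each index outside $U$ once, keeping $U$ unavailable throughout. Let $V_0$ be the set of the $n-r$ newcomers, all of which are active at the end.

Put $J=\min(\ell,k-1)$. For $j=1,\dots,J$, let $y_j$ be the youngest node of $V_{j-1}$, and let $V_j$ be the set of its helpers in $V_{j-1}$. All other nodes of $V_{j-1}$ were available when $y_j$ was created, and $y_j$ left exactly $\sigma-1$ available nodes unused. Hence $|V_j|\ge|V_{j-1}|-\sigma$. Since $j(\sigma-1)\le n-r-k$, we obtain
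$$|V_j|\ge n-r-j\sigma\ge k-j\ge1,$$
so the construction can be completed.

List any $k-J$ nodes of $V_J$ by age, followed by $y_J,\dots,y_1$. This list has $z_i=i-1$ for all $i>k-J$.

If $a\le\theta$, then $m\le\ell$. Also $m\le k-1$, so $k-J\le p$ and no position is deficient. Lemmas 1(a) and 2 give $C(A)=C_{\rm BR}$.

If $a>\theta$, seniority repair beats BR by Proposition 2.

Finally, let $\theta<a\le\theta+1$. Then $m=\ell+1$ and $k-J=p+1$, so only position $p+1$ can be deficient. Therefore $C(A)\le C_{\rm BR}+\varepsilon\beta$, where $\varepsilon=a-\theta$. Proposition 2 gives the matching lower bound. On this whole interval $p=d-\theta$, so one scheme serves all its points, and for $a\le\theta$ every scheme is optimal. ∎

### D. Proof of Proposition 3

By Proposition 1 we may assume $a>\theta$, so $m\ge\ell+1$. Put
$$\Delta_m=m(\sigma-1)-(n-k)=m\sigma+p-n.$$

For a stationary scheme, let $F_v$ be the complement of $D_v$. It has size $\sigma$ and contains $v$. A *chain* is a sequence of indices $u_1,u_2,\dots$ with $u_j\notin F_{u_1}\cup\dots\cup F_{u_{j-1}}$ for all $j$. It *covers* the union of its sets $F_{u_j}$. A subsequence of a chain is a chain.

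**Claim 1.** *A stationary scheme fails to beat BR if and only if some chain of length $m$ covers at most $n-p$ indices.*

*Proof.* By Lemmas 1(c) and 2, the scheme fails exactly when there are distinct $v_1,\dots,v_k$ such that, for every $i>p$, the set $F_{v_i}$ contains none of $v_1,\dots,v_{i-1}$. This says that $v_k,v_{k-1},\dots,v_{p+1}$ is a chain which does not cover any of $v_1,\dots,v_p$. ∎

**Claim 2.** *Let $m\le N$. Every index begins a chain of length $N$. Every such chain has a subsequence of length $m$ covering at most $m\sigma-\mu(N,E,m)$ indices.*

*Proof.* A chain shorter than $N$ covers at most $(N-1)\sigma<n$ indices, so it can be extended.

Let $u_1,\dots,u_N$ be a chain. For each covered index $w$, put $I_w=\{j:w\in F_{u_j}\}$ and choose a tree with vertex set $I_w$. Together these trees form a loopless multigraph on $\{1,\dots,N\}$. Its number of edges is
$$\sum_w(|I_w|-1)\ge N\sigma-n=E.$$
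Some set $I$ of $m$ vertices therefore spans at least $\mu(N,E,m)$ edges. The tree on $I_w$ has at most $(|I_w\cap I|-1)^+$ edges inside $I$. Consequently
$$\Big|\bigcup_{j\in I}F_{u_j}\Big|=m\sigma-\sum_w(|I_w\cap I|-1)^+\le m\sigma-\mu(N,E,m).\qquad∎$$

Suppose first that $\mu(N,E,m)\ge\Delta_m$. Then $m\sigma+p-n\le E=N\sigma-n$, so $m<N$. By Claim 2, every stationary scheme has a chain of length $m$ covering at most $m\sigma-\Delta_m=n-p$ indices. By Claim 1, none beats BR.

Suppose next that $\mu(N,E,m)<\Delta_m$. Take the overlapping family scheme of a multigraph attaining $\mu(N,E,m)$. The sets $F_{u_j}$ along a chain are distinct families, since $u_j$ lies in $F_{u_j}$ and in no earlier one. The union of $m$ distinct families has size $m\sigma$ minus the number of edges among the corresponding vertices. This exceeds $m\sigma-\Delta_m=n-p$. The scheme thus beats BR, and by Lemmas 1(c) and 2 it does so by at least $\varepsilon\beta$.

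For $m=\ell+1$ we have $\Delta_m=\Delta$, which gives the stated criterion and the attainment of (2). For $m\ge\ell+2$ we have $\Delta_m\ge\Delta+\sigma-1>E\ge\mu(N,E,m)$, so a stationary scheme always beats BR. ∎

## VI. Linear Codes Attaining the Min-Cut

The achievability of $C(A)$ over an unlimited number of repairs is Assumption 1 of [2]. We include a proof so that the results above apply to actual codes. The method is that of Wu [9] for blind repair, phrased with disjoint paths as in [10].

**Proposition 7.** *Let $A$ be any scheme, and let $\alpha,\beta,\mathcal M$ be positive integers with $\mathcal M\le C(A)$. Over any field of size $q>\max\{n\alpha,\,2\alpha\binom{n\alpha}{\mathcal M}\}$, a linear code using $A$ protects $\mathcal M$ packets through every sequence of repairs.*

*Proof.* Refine the IFG by using one vertex for each stored packet and each transmitted packet. Join every packet stored by a helper to every packet it transmits, and every transmitted packet to every packet of the newcomer. Call a set of $\mathcal M$ stored packets *linked* if it is reached by $\mathcal M$ vertex-disjoint paths from the initial packets. An integral flow of value $\mathcal M$ yields such paths, so any $k$ active nodes contain a linked set.

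It suffices to maintain the following invariant: every linked set in the active nodes has linearly independent coding vectors. An $[n\alpha,\mathcal M]$ MDS code establishes it initially.

At a repair, treat all coefficients used by the helpers and the newcomer as indeterminates. Let $B$ be a linked set in the nodes active after the repair. Shorten by two edges each of its paths that ends in the newcomer. The endpoints now form a linked set $B'$ in the nodes active before the repair. Choosing the coefficients to forward packets along the removed edges gives $B$ the coding vectors of $B'$. The determinant of $B$ is therefore a nonzero polynomial, of degree at most $2\alpha$.

The product of these determinants over all $B$ is nonzero and has degree less than $q$. Some choice of coefficients in the field makes it nonzero, and this restores the invariant. ∎

## VII. Conclusion

In the model of [2], we have determined every operating point at which helper selection beats blind repair. For $k\le d+1$ and $d\le n-2$ the answer is a threshold on $\min(\alpha/\beta,d)$, and seniority repair attains it. Fixed helper sets can miss the threshold by one unit, and they do so for a positive fraction of all parameters.

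Two questions are not settled here. The first is the exact value of $C^*$ for $a>\theta+1$ or $k\ge d+2$. The second is whether BR can be beaten at points with $\alpha\le\beta$ when $r>0$, $d\ge2$, $\sigma\ge2$ and $k\ge d+2$.

## Appendix A: Proof of Proposition 4

By Propositions 1 and 3, a pair is counted for stationary schemes exactly when
$$\sigma\ge2,\qquad\theta<d,\qquad\mu(N,E,\ell+1)\ge\Delta.\tag{5}$$

*Finite windows.* Stationary schemes have finite windows, so every pair counted for finite-window schemes satisfies (5). We show that a pair is counted whenever (5) holds with $\Delta+1$ in place of $\Delta$.

Take $a=\theta+1$, so that $m=\ell+1$. As in Section V-D, $m<N$. For a scheme with window $T$, let $D_v$ be the helper set used when $v$ fails just after $T$ consecutive failures of index 1. Apply Claim 2 to these sets, starting the chain at index 1. We obtain a chain $u_1,\dots,u_m$ that covers at most $n-p-1$ indices, and in which only $u_1$ can equal 1.

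Choose $p$ uncovered indices other than 1. Fail them, and then fail $u_m,\dots,u_1$, inserting $T$ failures of index 1 before each of these $k$ failures. The $k$ resulting newcomers are all active at the end, and their list has no deficient position. By Lemmas 1(a) and 2, the scheme does not beat BR.

*Counting.* For $2\le m\le N$, put $\rho=m(m-1)/(N(N-1))$. Then
$$\rho E\le\mu(N,E,m)\le\rho E+\binom m2.\tag{6}$$
The lower bound follows by averaging over all sets of $m$ vertices. The upper bound follows by spreading the edges as evenly as possible over all pairs of vertices.

Let $\sigma/n\to x$ and $(n-k)/n\to y$. The pairs $k\le d$ fill the triangle $0<x<y<1$, of area $1/2$. Disregard the null set on which $1/x$ or $y/x$ is an integer. For large $n$ we then have $\sigma\ge2$, $\theta<d$, $N=\lceil1/x\rceil$ and $m:=\ell+1=\lceil y/x\rceil\in[2,N]$. Moreover,
$$E/n\to Nx-1,\qquad \Delta/n\to mx-y.$$
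By (6), outside a further null set, both versions of (5) hold for large $n$ if
$$mx-y<\rho\,(Nx-1),\tag{7}$$
and both fail for large $n$ otherwise. By dominated convergence, both fractions tend to twice the area of the region (7).

Fix $x$ with $1/N<x<1/(N-1)$. For $m=N$, condition (7) requires $y>1$ and is never met. For $2\le m\le N-1$, it defines an interval of length $\rho(Nx-1)<x$ ending at $mx<1$. The total length of these intervals is $(Nx-1)(N-2)/3$. The limit is therefore
$$2\sum_{N\ge2}\frac{N-2}{3}\int_{1/N}^{1/(N-1)}(Nx-1)\,dx=\frac13\sum_{N\ge2}\frac{N-2}{N(N-1)^2}.$$
Setting $j=N-1$, this equals
$$\frac13\sum_{j\ge1}\left(\frac{2}{j(j+1)}-\frac1{j^2}\right)=\frac13\left(2-\frac{\pi^2}{6}\right)=\frac{12-\pi^2}{18}.\qquad∎$$

## Appendix B: Proofs of Propositions 5 and 6

We use that $C(A)$ is nondecreasing in $k$, while $C_{\rm BR}$ is constant for $k\ge d$.

*Proof of Proposition 6.* Let $d\ge2$. If $\sigma=1$, no scheme beats BR. If $\sigma\ge2$ and $k\le d+1$, the assertion is Proposition 1 together with (4). For $k=d+1$ we have $\theta=1<d$, so (i) holds and BR is beaten at $a=d$. Both facts persist for larger $k$.

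Now let $d=1$, so that $C_{\rm BR}=\min(\alpha,\beta)$. If (ii) holds, split the indices into groups with sizes in $[r+2,k-1]$. Every newcomer can be helped from within its own group. Any $k$ nodes meet two groups, which supply two edge-disjoint paths from the source. Hence $C(A)\ge2\min(\alpha,\beta)$ at every $(\alpha,\beta)$.

Conversely, suppose that $A$ beats BR. Fail every index once, and call the resulting $n$ active nodes *roots*. Each root starts its own class, and each later newcomer joins the class of its helper. A class can never have $k$ active members, since their data collector would be separated from the source at the root, at cost $\min(\alpha,\beta)$.

While some class has between 1 and $r+1$ active members, fail them one by one, keeping the rest of that class unavailable. Each newcomer joins another class, so the class disappears. No class is ever created, so this process ends. The surviving classes then have sizes in $[r+2,k-1]$ that sum to $n$. ∎

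*Proof of Proposition 5.* For $d=1$, the number $n$ is a sum of integers from $[2,k-1]$ unless $k=3$ and $n$ is odd. The scheme above can be taken stationary when $r=0$, which proves this case.

Let $d\ge2$. Since $n\ge k+1\ge d+3$, we have $\sigma\ge3$.

Suppose $a>1$. It suffices to apply Proposition 3 with $d+1$ in place of $k$, for which $\ell=\theta=1$ and $\Delta=\sigma-1$. If $N=2$, then $\mu(N,E,2)=E=\sigma-d<\Delta$. If $N\ge3$, then $\mu(N,E,2)\le\lceil(\sigma-1)/3\rceil<\Delta$. In both cases $\theta_{\rm st}=1$.

Suppose $a\le1$. Then $f(z)=\alpha$ for $z<d$, and $C_{\rm BR}=d\alpha$. We cover the indices by blocks of size $d+1$, any two of which share at most $d-1$ indices:

- If $n\le2d+2$, use $\{1,\dots,d+1\}$ and $\{n-d,\dots,n\}$.
- Otherwise take as many disjoint blocks as possible. If some indices remain, complete them to a block using at most $\lceil d/2\rceil\le d-1$ indices from each of the first two blocks.

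Each index selects a block containing it and uses the rest of that block as helpers.

Consider a sum in Lemma 1(c). Its $i$-th term is $\alpha$ unless the block of $v_i$ lies in $\{v_1,\dots,v_i\}$. If this happened at two positions $i<j\le d+2$, the two blocks would be distinct, since only the second contains $v_j$. They would also lie in a common set of size $d+2$ and so share $d$ indices, which is impossible. Hence $C(A)\ge(d+1)\alpha>C_{\rm BR}$. ∎

## References

[1] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[2] I. Ahmad and C.-C. Wang, "When and by how much can helper node selection improve regenerating codes?" arXiv:1401.4509.

[3] I. Ahmad and C.-C. Wang, "When can intelligent helper node selection improve the performance of distributed storage networks?" *IEEE Trans. Inf. Theory*, 2018. See also arXiv:1604.08231.

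[4] I. Ahmad and C.-C. Wang, "Locally repairable regenerating codes: Node unavailability and the insufficiency of stationary local repair," arXiv:1505.05124.

[5] H. D. L. Hollmann, "On the minimum storage overhead of distributed storage codes with a given repair locality," in *Proc. IEEE ISIT*, 2014.

[6] S. El Rouayheb and K. Ramchandran, "Fractional repetition codes for repair in distributed storage systems," in *Proc. Allerton Conf.*, 2010.

[7] P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, "On the locality of codeword symbols," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

[8] M. Khabbazian, "On finding the largest minimum distance of locally recoverable codes," arXiv:1809.09227.

[9] Y. Wu, "Existence and construction of capacity-achieving network codes for distributed storage," *IEEE J. Sel. Areas Commun.*, vol. 28, no. 2, 2010.

[10] M. Gao and K. W. Shum, "Access-optimal functional-repair regenerating codes," arXiv:2612.12948.

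[11] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.
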